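\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Curves of Steepest Descent for Tame Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence theorems for descent curves of nonsmooth functions usually replace the slope by its lower-semicontinuous envelope. We show that this relaxation is unnecessary in any o-minimal structure. From every point that is not a local minimizer, a lower-semicontinuous definable function on $\R^n$ admits a $C^1$ curve along which its rate of decrease equals the slope itself at every instant. These curves solve the subgradient dynamical system for the Fr\'echet subdifferential. We also disprove the conjecture of Drusvyatskiy, Ioffe and Lewis that their projection scheme always produces a steepest descent curve for a semi-algebraic function.
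\end{abstract}

\section{Introduction}
A curve of steepest descent ought to lose height, at each point it visits, as quickly as the function permits there. For a nonsmooth function $f$ the permitted rate is the \emph{slope}
\[
|\nabla f|(x):=\limsup_{y\to x,\ y\ne x}\frac{(f(x)-f(y))^+}{\|x-y\|},
\]
so the requirement on a unit-speed curve $\gamma$ reads
\begin{equation}\label{eq:steep}
(f\circ\gamma)'(s)=-|\nabla f|(\gamma(s)).
\end{equation}
Do such curves exist? The difficulty is that \eqref{eq:steep} does not survive passage to the limit. For $f(a,b)=-a+\min\{b,0\}$, every horizontal line with $b>0$ satisfies it, while the line $b=0$ does not \cite[Example 2.14]{DIL}.

The classical theory \cite{AGS,MST} therefore either assumes that the slope is lower-semicontinuous (lsc), or replaces it by an lsc envelope. The main theorem of Drusvyatskiy, Ioffe and Lewis \cite[Theorem 3.4]{DIL} is of the second kind. By projecting onto successive sublevel sets, they obtain such \emph{near-steepest} descent curves in locally convex metric spaces, assuming compactness and continuity of $f$ on slope-bounded sets. They conjecture that for semi-algebraic functions their scheme yields true steepest descent \cite[Remark 3.8]{DIL}.

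The journal version \cite{DIL2} adds that semi-algebraic functions admit nonconstant descent curves, still in the relaxed sense, from all nonminimizing points. For definable sweeping and projection processes, existence is known with Clarke or limiting normals \cite{BR,DD}. These notions also accept the line $b=0$ above. For the unrelaxed slope, Daniilidis and Salas \cite{DS} prove existence from almost every initial point for a class of locally Lipschitz quasiconvex functions.

Our main result, Theorem~\ref{thm:main}, settles the existence question for tame functions. \emph{If $f\colon\R^n\to\R\cup\{+\infty\}$ is lsc and definable in some o-minimal structure, then from every point of its domain that is not a local minimizer there issues a unit-speed $C^1$ curve satisfying \eqref{eq:steep} for every $s$.} We make no claim about general metric spaces. Within the definable class, however, the result strengthens \cite[Theorem 3.4]{DIL} in several ways: it concerns the slope itself, it has no exceptional times, it needs no continuity hypothesis, and the curve leaves even critical points. No growth condition is imposed on the structure. It follows that the inclusion $\dot x\in-\hat\partial f(x)$ is always solvable for the Fr\'echet subdifferential, although that set may be empty and its graph need not be closed. The conjecture about the projection scheme, by contrast, fails already for the minimum of two polynomials in the plane.

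Since approximation may select the wrong curve, we select one dynamically. We enlarge the class of descent curves to a compact family, take a minimal closed invariant set of that family, and choose a smooth curve $c$ in it. If $c$ were not a steepest descent curve, other members of the family would branch off from it at a definite rate. Most of the work goes into showing that a minimal set has no room for such branching.

One deep result is used without proof: the non-oscillation theorem for smooth definable gradients, from the recent preprint of Do, Jentzen and Kuckuck \cite{DJK2}. We apply it once, to the curve $c$. Our estimates also have relatives in the smooth theory. A truncated, reparametrized energy like that of Claim~\ref{cl:top} appears in \cite{DJK1}. The distinction between attained and unattained scales, and the extension of one-way barriers from spheres into balls, appear in Ding's proof of non-oscillation for analytic gradients \cite{Ding}. Those works study a single trajectory of a smooth function. Here we must control a whole invariant set, whose curves branch and change strata.

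Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:orbits} proves an existence theorem for an arbitrary moving definable set. Section~\ref{sec:main} applies it to sublevel sets and ends with two counterexamples.

\section{Preliminaries: Variational analysis and tame geometry}\label{sec:prelim}

\subsection{Slope, normals and subgradients}
All norms are Euclidean, $d(x,Q)$ is the distance from $x$ to a set $Q$, and $\hat u:=u/\|u\|$ for $u\neq0$. Objective functions $f$ take values in $\R\cup\{+\infty\}$.

\begin{definition}[Steepest descent curves]
A curve $\gamma$ in the domain of $f$, parametrized by arclength, is a \emph{steepest descent curve} if $f\circ\gamma$ is nonincreasing and \eqref{eq:steep} holds almost everywhere.
\end{definition}

A vector $v$ is a \emph{Fr\'echet normal} to $Q$ at $x\in Q$, written $v\in\hat N_Q(x)$, if $\ip{v}{y-x}\le o(\|y-x\|)$ as $y\to x$ in $Q$. It is a \emph{Fr\'echet subgradient} of $f$ at $x$, written $v\in\hat\partial f(x)$, if $f(y)\ge f(x)+\ip{v}{y-x}+o(\|y-x\|)$. The latter holds exactly when $(v,-1)$ is a Fr\'echet normal to the epigraph at $(x,f(x))$ \cite[Theorem 8.9]{RW}, and it implies $|\nabla f|(x)\le\|v\|$.

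\subsection{Definable sets}
Fix an o-minimal structure on the real field. Examples are the semi-algebraic sets, the globally subanalytic sets, and the structure generated by the exponential function. We freely use the monotonicity theorem, $C^1$ cell decomposition, uniform finiteness, definable choice, curve selection, finiteness of the set of critical values, and the existence of definable $C^2$ Whitney stratifications; see \cite{vdD,DM}.

The next lemma is a form of Kurdyka's inequality \cite{Kur} with parameters. Its proof is the usual talweg argument; compare \cite{DK}.

\begin{lemma}[Desingularization in families]\label{lem:KL}
Consider a bounded definable set $Y\subset\R^n$, definable functions $h\colon Y\to\R$ and $G\colon Y\to[0,\infty)$, and a real $\epsilon>0$. Suppose that every definable curve $y$ in $Y$ satisfies $|(h\circ y)'|\le G(y)\|y'\|$ outside a finite set. Then there are a bounded continuous definable function $\psi\colon\R\to\R$ and a nonempty finite set $\Sigma$ with the following properties. On each component of $\R\setminus\Sigma$, the function $\psi$ is $C^1$, has a positive monotone derivative, and increases by at most $\epsilon$. Moreover
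\begin{equation}\label{eq:KL}
G(y)\ge\frac1{\psi'(h(y))}\quad\text{if }h(y)\notin\Sigma,
\qquad\qquad
\frac1{\psi'(s)}\ge\frac{d(s,\Sigma)}{\epsilon}\quad\text{if }s\notin\Sigma .
\end{equation}
These properties persist when $\Sigma$ is enlarged. If $Y,h,G$ depend definably on parameters, with $Y$ uniformly bounded, then $\psi$ and $\Sigma$ can be chosen to depend definably on them, with $\psi$ uniformly bounded.
\end{lemma}

\begin{proof}
In a uniformly bounded definable family of maps $y\colon\R\to\R^n$, the coordinates have a bounded number of intervals of monotonicity. Hence the integrals $\int_{-\infty}^s|y_i'|$ are uniformly bounded, and they are definable, being finite sums of increments.

Put $W(s):=\inf\{G(y):h(y)=s\}$. Suppose $W$ vanished on an interval. For $\lambda>0$ we could choose $y_\lambda(s)$ definably on that interval with $h(y_\lambda(s))=s$ and $G(y_\lambda(s))\le\lambda$. Then $\|y_\lambda'\|\ge1/\lambda$ outside a finite set, contradicting the uniform bound. So $W$ has finitely many zeros.

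Where $0<W(s)<\infty$, choose $y(s)$ definably with $h(y(s))=s$ and $G(y(s))\le2W(s)$. Elsewhere put $y(s)=0$. Define
\[
\psi(s):=\frac{s}{\sqrt{1+s^2}}+2\sum_i\int_{-\infty}^s|y_i'| .
\]
Then $W\psi'\ge1$ outside a finite set $\Sigma$. Enlarge $\Sigma$ so that it contains $0$ and $\psi^{-1}(\epsilon\mathbf Z)$, and so that $\psi'$ is continuous and monotone on the complementary intervals. On one side of any $s\notin\Sigma$ we then have $\psi'\ge\psi'(s)$ along a segment of length $d(s,\Sigma)$. Thus $\psi'(s)\,d(s,\Sigma)\le\epsilon$. All the choices can be made definably in the parameters.
\end{proof}

The following is \cite[Theorem 1.1]{DJK2}. Points count as intervals.

\begin{theorem}[Non-oscillation]\label{thm:nonosc}
Let $U\subset\R^d$ be open, let $F\colon U\to\R$ be definable and $C^1$, and let $\theta\colon I\to U$ be a $C^1$ solution of $\theta'=\nabla F(\theta)$ on a nondegenerate interval $I$. Then $\theta^{-1}(Y)$ is a finite union of intervals for every definable $Y\subset U$.
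\end{theorem}

\section{Orbits of a moving definable set}\label{sec:orbits}
For $K\subset\R\times\R^n$ we write $K_t:=\{z:(t,z)\in K\}$ and regard $t$ as time. This section is devoted to the following result.

\begin{theorem}[Orbits with Fr\'echet normals]\label{thm:orbit}
Consider a closed definable set $K\subset\R\times\R^n$. Suppose that $\Delta(t):=d(0,K_t)$ is positive for small $t>0$ and tends to zero as $t\downarrow0$. Then there are $T>0$ and a $C^2$ curve $c\colon(0,T]\to\R^n$, with $c(t)\in K_t$, having the following properties.
\begin{enumerate}
\item[(a)] $\|c(t)\|/\Delta(t)\to1$ as $t\downarrow0$.
\item[(b)] The curve has finite length and $c'$ never vanishes. As $t\downarrow0$, the direction $c'/\|c'\|$ converges and $\|c'\|$ has a limit in $[0,\infty]$.
\item[(c)] $\big(\|c'(t)\|^2,-c'(t)\big)\in\hat N_K(t,c(t))$ for every $t\in(0,T]$.
\end{enumerate}
\end{theorem}

In particular, $c$ solves the sweeping process $-c'(t)\in\hat N_{K_t}(c(t))$.

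\subsection{Minimal invariant sets}
The assertions are local, so we may assume that $K$ is compact. Fix a definable $C^2$ Whitney stratification of $K$. Choose $T>0$ so that the coordinate $t$ has no critical value in $(0,T]$ on any stratum, and put $K^*:=K\cap\{0<t\le T\}$.

Let $p\in K^*$ lie in the stratum $M$, with tangent space $T_M(p)$. Then $\{w:(1,w)\in T_M(p)\}$ is a nonempty affine space. Let $v(p)$ be its element of least norm, and let $\Pi=\Pi_p$ be the orthogonal projection onto the parallel subspace. Thus
\begin{equation}\label{eq:v}
v(p)=w-\Pi w\qquad\text{whenever }(1,w)\in T_M(p).
\end{equation}
The field $v$ is definable, and it is $C^1$ on each stratum. By Whitney's condition (a), if $p_j\to p$ in $K^*$ then $(1,v(p))$ is a limit of vectors tangent to the strata at the points $p_j$. Hence $\|v\|$ is upper-semicontinuous on $K^*$, and so it is bounded away from $t=0$ by a constant depending only on the lower bound for $t$.

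\begin{definition}[Orbits]
An \emph{orbit} is a locally Lipschitz curve $z$, with graph in $K^*$, satisfying $z'(t)=v(t,z(t))$ almost everywhere. A subset of $K^*$ is \emph{invariant} if every orbit whose graph meets it remains in it at all later times.
\end{definition}

\begin{lemma}[Compactness of orbits]\label{lem:compact}
Every point of $K^*$ is the initial point of an orbit defined up to time $T$. If the initial points of a sequence of such orbits converge to $p\in K^*$, then a subsequence converges uniformly to an orbit starting at $p$.
\end{lemma}

\begin{proof}
An orbit that stops before time $T$ is Lipschitz near its final time, so it has an endpoint in $K^*$. It can be prolonged by an integral curve of $(1,v)$ in the stratum of that endpoint. Zorn's lemma gives the first assertion.

For the second, extend the orbits to the left by constants. The Arzel\`a--Ascoli theorem gives a Lipschitz limit $z$ starting at $p$, with graph in $K^*$. Upper semicontinuity and Fatou's lemma yield $\|z(b)-z(a)\|\le\int_a^b\|v(t,z(t))\|\,dt$, and so $\|z'\|\le\|v(t,z)\|$ almost everywhere. Almost every time spent in a stratum is a limit of other such times. Hence $(1,z')$ is almost everywhere tangent to the stratum containing $(t,z)$. Uniqueness of the element of least norm gives $z'=v(t,z)$.
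\end{proof}

\begin{lemma}[A minimal set]\label{lem:minimal}
After $T$ is decreased, there is a set $A$ that is minimal among the relatively closed invariant subsets of $K^*$ having points at arbitrarily small times, and on which $\|z\|/\Delta(t)\to1$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
Choose definably a maximizer $y(t)$ of $\|v(t,z)\|-\|z\|\Delta'(t)/\Delta(t)$ over the points $z\in K_t$ with $\|z\|\le2\Delta(t)$. Decreasing $T$, we may assume that $\Delta$ and $y$ are $C^1$, that $\Delta'>0$, and that the graph of $y$ lies in one stratum. The bounded definable curve $x:=y/\Delta$ has finite length, so we may also assume $\int_0^T\|x'\|<1$. We have
\[
\|v(t,y)\|\le\|y'\|\le\|y\|\Delta'/\Delta+\Delta\|x'\|.
\]
By the choice of $y$, every orbit satisfies $(\|z\|/\Delta)'\le\|x'\|$ almost everywhere while $\|z\|\le2\Delta$. The relatively closed set
\[
A^0:=\Big\{(t,z)\in K^*:\ \|z\|\le\Big(1+\int_0^t\|x'\|\Big)\Delta(t)\Big\}
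\]
is therefore invariant, and its slices are nonempty. By Lemma~\ref{lem:compact}, any relatively closed invariant set with points at arbitrarily small times has nonempty compact slices for all $t\in(0,T]$. This property passes to intersections of chains, so Zorn's lemma provides a minimal set $A\subset A^0$.
\end{proof}

We fix this set $A$. Minimality will be used only in the following form.

\begin{lemma}[No separation]\label{lem:sep}
Let $\Theta$ be a continuous function on $A\cap\{t\le t_0\}$, where $0<t_0\le T$.
\begin{enumerate}
\item[(i)] If no orbit in $A$ passes from $\{\Theta\ge0\}$ to $\{\Theta<0\}$, then either $\Theta\ge0$ on $A$ for all small $t$, or $\Theta<0$ on $A$ for all small $t$.
\item[(ii)] Suppose $\Theta$ is bounded, and along each orbit in $A$ it is locally Lipschitz with derivative at least $-m(t)$ almost everywhere, for a fixed $m\in L^1(0,t_0)$. Then $\Theta$ has a limit as $t\downarrow0$ in $A$.
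\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the points of $A$ at which $t\ge t_0$ or $\Theta\ge0$ form a relatively closed invariant set. If this set has points at arbitrarily small times, it equals $A$. For (ii), apply (i) to $\Theta+\int_0^tm-\lambda$ for every real $\lambda$.
\end{proof}

\begin{lemma}[A non-oscillating orbit]\label{lem:c}
The set $A$ contains the graph of a $C^2$ orbit $c\colon(0,t_0]\to\R^n$ such that, for each definable $Y\subset\R\times\R^n$, the point $(t,c(t))$ lies in $Y$ for all small $t$ or lies outside $Y$ for all small $t$.
\end{lemma}

\begin{proof}
Among the strata that meet $A$ at arbitrarily small times, let $M$ have least dimension. Choose $t_0<T$ so that $A\cap\{t\le t_0\}$ misses all strata of smaller dimension. Then $A\cap M\cap\{a\le t\le t_0\}$ is compact for each $a>0$. Integral curves of $(1,v)$ on $M$ that start in $A$ stay in $A$, so they exist up to time $t_0$. Letting their initial times tend to zero and taking a diagonal subsequence, we obtain an integral curve $(t,c(t))$ in $A\cap M$ defined on $(0,t_0]$.

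Let $U$ be the set of points near which the nearest-point map $\pi$ onto $M$ is single-valued and $C^1$. This is an open definable neighborhood of $M$. Let $F$ be the first coordinate of $\pi$. At $p\in M\cap K^*$, the gradient of $F$ is the projection of $(1,0)$ onto $T_M(p)$, namely $(1,v)/(1+\|v\|^2)$. So a reparametrization of $(t,c(t))$ is a gradient trajectory of $F$, and Theorem~\ref{thm:nonosc} applies.
\end{proof}

\subsection{Calculus with germs}
We fix this orbit $c$. From now on $t$ is small and positive, and we often omit it from the notation. A family of sets is \emph{$c$-definable} if it has the form $\{y:(t,c(t),y)\in Y\}$ with $Y$ definable. A family of functions is $c$-definable if the family of graphs is. Let $\HH$ be the set of germs at $0^+$ of the functions $a(t,c(t))$ with $a$ definable. The word \emph{germ} will always mean an element of $\HH$ or $\HH^d$.

By Lemma~\ref{lem:c}, a first-order statement about $c$-definable data is true for all small $t$ or false for all small $t$. Thus $\HH$ is an ordered field, and definable choice gives the following rule; compare \cite[Section 5]{DMM}.
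\begin{quote}
\emph{Transfer.} If a $c$-definable property holds at every germ lying in a $c$-definable set, then for all small $t$ it holds at every point of that set.
\end{quote}

In any $C^1$ cell decomposition of $(t,z)$-space, the graph of $c$ eventually stays in one cell, and its velocity $(1,v(t,c))$ is $c$-definable. Hence germs are $C^1$ and their derivatives are germs. In particular each element of $\HH$ is monotone and has a limit in $[-\infty,\infty]$. For the same reason, a $c$-definable function of a real variable $r$ is jointly $C^1$ in $(t,r)$ off the graphs of finitely many germs. A function of two variables $(r,s)$ is jointly $C^1$ in $(t,r,s)$ once we also remove, between consecutive such germs, finitely many disjoint $c$-definable $C^1$ graphs $s=a(t,r)$. In both cases the partial derivatives are $c$-definable. In the rest of this section a prime means $d/dt$, and subscripts $r,s$ denote partial derivatives.

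For positive germs we write $r\prec\rho$ if $r/\rho\to0$, and $r\asymp\rho$ if $r/\rho$ has a finite positive limit. The classes of $\asymp$ are called \emph{scales}. We put $\rho^\dagger:=\rho'/\rho$. A germ $a$ is \emph{negligible} if $|a|\le b'$ for some germ $b\to0$.

\begin{lemma}[Negligible germs]\label{lem:neg}\leavevmode
\begin{enumerate}
\item[(i)] Negligible germs are integrable near $0$, and hence smaller than $1/t$. They form an order-convex real vector space containing the constants.
\item[(ii)] For every germ $y$, the quotient $\|y'\|/(1+\|y\|^2)$ is negligible. Thus bounded germs have negligible derivatives, and $r^\dagger-\rho^\dagger$ is negligible when $r\asymp\rho$.
\item[(iii)] If a $c$-definable function $h$ has a negligible value at every germ in its domain, then $|h|$ is bounded by a single negligible germ.
\item[(iv)] If $m$ is negligible, then so is $\Lambda m$ for some germ $\Lambda\to\infty$.
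\item[(v)] For every germ $\varepsilon>0$ there is a germ $\delta>0$ such that all germs $a$ with $|a|\le\delta$ satisfy $|a'|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. If $a\in\HH$ is bounded, then $|a'|$ is the derivative of $|a-\lim a|$. If $a$ is unbounded, apply this to $1/a$. Taking coordinates gives (ii).

For (iii), put $S:=\min\{\sup|h|,1/t\}$ and choose a germ $y$ with $|h(y)|\ge S/2$. Then $S$ is negligible, and so $S=\sup|h|$. For (iv), take $b>0$ with $b\to0$ and $|m|\le b'$, and put $\Lambda:=b^{-1/2}$.

For (v), we may assume $\varepsilon\le t$. Since $0<t\varepsilon'\le1$, the germ $b:=t^2\varepsilon^2$ satisfies $0<b'\le\varepsilon$. If $|a|\le tb$, then $a/b\to0$. The limit of $a'/b'$ exists, and by l'H\^opital's rule it is zero.
\end{proof}

We now use the coordinate $u=z-c(t)$, and put
\[
X_t:=K_t-c(t),\qquad g:=-c',\qquad V(t,u):=v(t,c(t)+u)+g(t).
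\]
Orbits become solutions of $u'=V(t,u)$. For a $C^1$ function $\Phi(t,u)$, the expression
\[
D\Phi:=\partial_t\Phi+\ip{\nabla_u\Phi}{V}
\]
gives the derivative of $\Phi$ along any orbit, almost everywhere. If $y$ is a germ in $X$, then the graph of $c+y$ eventually lies in one stratum. So \eqref{eq:v} applies with $w=c'+y'$, and we obtain the basic identities
\begin{equation}\label{eq:key}
V(y)=y'+\Pi(g-y'),\qquad D\Phi(y)=\big(\Phi(y)\big)'+\ip{\Pi\nabla_u\Phi(y)}{g-y'} .
\end{equation}
By transfer, estimates for $D\Phi$ obtained from \eqref{eq:key} hold along all orbits.

For fixed $t$, a definable curve in $X_t$ lies piecewise in single strata, so its velocity lies in the range of $\Pi$ outside a finite set. Therefore Lemma~\ref{lem:KL} applies to any smooth definable function $h$ on a bounded definable part of $X_t$, with any definable $G\ge\|\Pi\nabla h\|$.

\subsection{Minimal sets are thin}

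\begin{proposition}[Thinness]\label{prop:thin}
For every germ $\rho>0$, the inequality $\|u\|<\rho(t)$ holds on $A$ for all small $t$.
\end{proposition}

\begin{proof}
Let $J$ be the set of positive germs for which the assertion fails, and suppose $J\ne\emptyset$. A positive germ smaller than an element of $J$ belongs to $J$. All elements of $J$ tend to zero, by Lemma~\ref{lem:minimal}.

We begin with a computation valid for any germ $\rho>0$. Put $\mu:=\rho^\dagger$ and
\[
x:=\frac u\rho,\qquad
e(u):=\frac{\ip{g}{u}-\frac12\mu\|u\|^2}{\rho^2},\qquad
\xi(u):=\frac{\Pi(g-\mu u)}{\rho}.
\]
Thus $\xi$ is the projected gradient of $e$ with respect to $x$. At a germ $y$ in $X$, write $x'$ for $(y/\rho)'$. Since $y'=\mu y+\rho x'$, the identities \eqref{eq:key} give
\begin{equation}\label{eq:energy}
\|Dx-\xi\|\le\|x'\|,\qquad De=\big(e(y)\big)'+\|\xi\|^2-\ip{\xi}{x'} .
\end{equation}
Apply Lemma~\ref{lem:KL}, with $\epsilon=1$, to $e$ as a function of $x$ in the unit ball. We obtain a bounded $c$-definable function $\psi(s)$ and a finite set of germs $\Gamma$, off which $\psi$ is jointly $C^1$, such that
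\begin{equation}\label{eq:KLe}
\|\xi\|\ge\frac1{\psi_s(e)}\ge d(e,\Gamma)\qquad\text{whenever }\|x\|\le1\text{ and }e\notin\Gamma .
\end{equation}

\begin{claim}[No largest scale]\label{cl:top}
For every $\rho\in J$ there is $\tilde\rho\in J$ with $\rho\prec\tilde\rho$.
\end{claim}

\begin{proof}
Suppose that this fails for $\rho$. Put $\Psi:=\psi(e)$ and $\omega:=1+\|x\|^2$. At a germ $y$ with $e(y)\notin\Gamma$, we have
\[
D\Psi=\big(\Psi(y)\big)'+\psi_s\cdot\big(\|\xi\|^2-\ip{\xi}{x'}\big).
\]
By Lemma~\ref{lem:neg}(ii) and (iii), there is a negligible $m_0>0$ with
\begin{equation}\label{eq:m0}
\big|D\Psi-\psi_s\|\xi\|^2\big|\le m_0\big(1+\omega\psi_s\|\xi\|\big)\qquad\text{on }X\cap\{e\notin\Gamma\}.
\end{equation}
Choose $\Lambda\to\infty$ so that $m:=2\Lambda m_0$ is negligible. Since $\rho\sqrt{\Lambda-1}\notin J$, we have $\omega\le\Lambda$ on $A$ for small $t$. Define
\[
\chi(s):=\int_0^s\min\{\psi_s,1/m\},\qquad\Phi:=\chi(e).
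\]
The function $\chi$ is bounded. It is $c$-definable, because on each of finitely many intervals it differs from $\psi$ or from $s/m$ by a germ. Enlarge $\Gamma$ so that $\chi$ is jointly $C^1$ off $\Gamma$. At a germ $s\notin\Gamma$ we have $\partial_t\chi=(\chi(s))'-\chi_ss'$, so by transfer
\[
|\partial_t\chi|\le\frac1t\Big(1+\frac{1+s^2}{m}\Big)\qquad\text{off }\Gamma .
\]
Since $\chi$ is also $(1/m)$-Lipschitz in $s$, it is locally Lipschitz in $(t,s)$.

Consider a germ $y$ with $\omega\le\Lambda$ and $e(y)\notin\Gamma$. By \eqref{eq:key},
\[
D\Phi-\big(\Phi(y)\big)'=\frac{\chi_s}{\psi_s}\Big(D\Psi-\big(\Psi(y)\big)'\Big).
\]
Both $\Phi(y)$ and $\Psi(y)$ are bounded, and $0<\chi_s\le\psi_s$. So \eqref{eq:m0} shows that $D\Phi$ is at least
\[
\chi_s\|\xi\|\big(\|\xi\|-m/2\big)
\]
minus a negligible germ. If $\|\xi\|\le m$, this expression and $\|\xi\|$ are both negligible. If $\|\xi\|>m$, the expression is positive. If in addition $\|x\|\le1$, then $\chi_s\|\xi\|\ge1$ by \eqref{eq:KLe}, and the expression is at least $\|\xi\|/2$. Using \eqref{eq:energy} and Lemma~\ref{lem:neg}(iii), we find a negligible $m_1$ such that, along every orbit in $A$,
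\begin{equation}\label{eq:lyap}
2\,\frac{d\Phi}{dt}\ge\|Dx\|\,\mathbf 1_{\{\|x\|\le1\}}-m_1
\end{equation}
at almost every small time at which $e\notin\Gamma$.

Now fix $s\in\Gamma$. At almost every time at which an orbit satisfies $e=s$, it also satisfies $De=s'$, and $d\Phi/dt$ equals the negligible germ $(\chi(s))'$. At a germ $y$ with $e=s$, $De=s'$ and $\|x\|\le1$, formula \eqref{eq:energy} gives $\|\xi\|\le\|x'\|$, so $\|Dx\|$ is negligible. By Lemma~\ref{lem:neg}(iii), we may enlarge $m_1$ so that \eqref{eq:lyap} covers these times too.

Lemma~\ref{lem:sep}(ii) now applies to $2\Phi$ and to $2\Phi-\min\{\|x\|,1\}$. Hence $\min\{\|x\|,1\}$ has a limit as $t\downarrow0$ in $A$. But this function vanishes along $c$, and it equals $1$ at points of $A$ with arbitrarily small $t$, because $\rho\in J$. This contradiction proves the claim.
\end{proof}

In particular $J$ is closed under multiplication by positive reals. Call an interval $[r_-,r_+]$ of positive germs a \emph{bridge} if $r_-\in J$ and $r_+\notin J$. Any bridge contains a smaller bridge avoiding a given finite set of germs. A $c$-definable subset of the line is a finite union of intervals whose finite endpoints are germs. Therefore
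\begin{equation}\label{eq:bridge}
\text{a $c$-definable set containing arbitrarily large elements of $J$ contains a bridge.}
\end{equation}

Our plan is to find a hypersurface, extending over a whole bridge of radii, that orbits cross in one direction only. We then close it up in two ways, leaving $c$ on opposite sides. For $u\ne0$ put
\[
k(u):=\frac{2\ip{g}{u}}{\|u\|^2},\qquad q(u):=\frac{\Pi(g-k(u)u)}{\|u\|},
\qquad\text{so that}\qquad\Pi\nabla k=\frac{2q}{\|u\|}.
\]
Treating $\rho>0$ as a real parameter, apply Lemma~\ref{lem:KL} to $k$ as a function of $u/\rho$ on $X\cap\{\rho/2\le\|u\|\le2\rho\}$, with $G=4\|q\|$ and $\epsilon=1/64$. Call the resulting objects $\phi(\rho,s)$ and $\Sigma(\rho)$. Fix $\rho_0\in J$, and add $0$ and $\rho_0^\dagger$ to $\Sigma(\rho)$.

After enlarging $\Sigma$ again, we find a bridge $B$ over which $\Sigma(r)$ consists of $C^1$ functions $a_1(r)<\dots<a_N(r)$, and $\phi$ is jointly $C^1$ between their graphs. Let $\mathcal F$ consist of the functions $a_i$ and the midpoints $(a_i+a_{i+1})/2$. Shrinking $B$, we may assume that for each $a\in\mathcal F$ both $a$ and $|ra_r|$ are monotone in $r$ on $B$.

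Call $\rho\in J$ \emph{admissible} if $\rho_0\prec\rho$, the interval $[\rho/2,2\rho]$ lies in $B$, and $a(r)-\rho^\dagger$ is non-negligible for every $a\in\mathcal F$ and every germ $r\in[\rho/2,2\rho]$.

\begin{claim}[Choice of radius]\label{cl:adm}
There are arbitrarily large admissible elements of $J$.
\end{claim}

\begin{proof}
Fix $a\in\mathcal F$. Call a germ $r\in B$ \emph{neutral} if $a(r)-r^\dagger$ is negligible. Call a scale \emph{exceptional} if it contains neutral germs $r_1,r_2$ with $r_2\ge2r_1$. In that case $a(r_2)-a(r_1)$ is negligible. The mean value theorem gives a germ $r\in[r_1,r_2]$ with $ra_r(r)$ negligible, and $r$ is neutral because $a$ is monotone.

Suppose two scales were exceptional, and let $r\prec\tilde r$ be the germs so obtained. By monotonicity, $|ra_r|$ is bounded between them by a negligible germ $m$. The real function $\ell:=\log(\tilde r/r)$ tends to infinity, and
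\[
|\ell'|=|\tilde r^\dagger-r^\dagger|\le|a(\tilde r)-a(r)|+\tilde m\le m\ell+\tilde m
\]
for some negligible $\tilde m$. Then $(\log\ell)'$ is integrable near $0$, which is impossible.

So each $a\in\mathcal F$ has at most one exceptional scale. By Claim~\ref{cl:top}, there are arbitrarily large scales in $J$ that lie inside $B$, lie above $\rho_0$, and are exceptional for no $a$. In such a scale, any two neutral germs of the same $a$ differ by a factor less than $2$. A large real multiple of any germ in this scale is therefore admissible.
\end{proof}

If $\rho$ is admissible, then $0<\rho^\dagger<\rho_0^\dagger$, since $\rho$ and $\rho_0/\rho$ both tend to zero. Thus $a_i(\rho)<\rho^\dagger<a_{i+1}(\rho)$ for some $i$. Fix an index $i$ that occurs for arbitrarily large admissible $\rho$. Let $R$ be the set of admissible germs with this index, and put $\kappa:=(a_i+a_{i+1})/2$.

For $\rho\in R$, write $\mu:=\rho^\dagger$ and $\eta:=d(\mu,\Sigma(\rho))$. The germ $\eta$ is not negligible. Let $S$ be the smallest interval containing $\mu-\eta/2$, $\mu+\eta/2$ and $\kappa(\rho)$. Since $\kappa(\rho)$ is the midpoint of the component of $\R\setminus\Sigma(\rho)$ containing $\mu$, we have
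\begin{equation}\label{eq:S}
d(s,\Sigma(\rho))\ge\max\{\eta/2,|s-\mu|\}\qquad\text{for }s\in S .
\end{equation}
By continuity and definable choice, there is a germ $\zeta\in(0,1]$ such that $\phi_s(\rho,\tilde s)\le2\phi_s(\rho,s)$ whenever $s\in S$ and $|\tilde s-s|\le\zeta$.

\begin{claim}[One-way crossing]\label{cl:cross}
Let $\rho\in R$, and let $r\in[\rho/2,2\rho]$ be a germ. Let $\theta$ be a $c$-definable function of the radius, jointly $C^1$ near the graph of $r$, such that
\[
\theta(r)\in S\qquad\text{and}\qquad\phi_s(\rho,\theta(r))\,|\theta_r(r)|\le\frac1{32\rho}.
\]
Then $D\big(k-\theta(\|\cdot\|)\big)\ge1$ at every germ $y$ in $X$ with $\|y\|=r$ and $|k(y)-\theta(r)|\le\zeta$.
\end{claim}

\begin{proof}
By \eqref{eq:KL}, \eqref{eq:S} and the choice of $\zeta$,
\[
\|q(y)\|\ge\frac1{8\phi_s(\rho,\theta(r))}\ge8\max\{\eta/2,|\theta(r)-\mu|\}.
\]
So $\|q\|$ is not negligible, and $|r\theta_r|\le\|q\|$. Put $w:=(k(y)-r^\dagger)\hat y-\hat y'$. The germs $k(y)-\theta(r)$, $\mu-r^\dagger$ and $\|\hat y'\|$ are negligible, and hence $\|w\|\le\|q\|/4$. Since $y'=r^\dagger y+r\hat y'$, we have $\Pi(g-y')=r(q+\Pi w)$. Now \eqref{eq:key} gives
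\begin{align*}
D(k-\theta)&=\big(k(y)-\theta(r)\big)'+\ip{2q-r\theta_r\Pi\hat y}{q+\Pi w}\\
&\ge\big(k(y)-\theta(r)\big)'+\tfrac14\|q\|^2 .
\end{align*}
The first term is the derivative of a bounded germ, so it is negligible. The second is positive and not negligible. The claim follows.
\end{proof}

\emph{The outer barrier.} Let $\rho\in R$. The function $\kappa$ is monotone, and by admissibility it omits the value $\mu$ on $[\rho/2,2\rho]$. So on one of the intervals $[\rho/2,\rho]$ and $[\rho,3\rho/2]$ its values lie between $\mu$ and $\kappa(\rho)$, and hence in $S$. On that interval $\phi(\rho,\kappa(\cdot))$ varies by at most $1/64$. The mean value theorem gives a germ $r\asymp\rho$ at which $\theta=\kappa$ satisfies the hypotheses of Claim~\ref{cl:cross}.

Consequently arbitrarily large radii $r\in J$ have the following $c$-definable property: for some $\delta>0$,
\begin{equation}\label{eq:outer}
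D\big(k-\kappa(\|\cdot\|)\big)\ge1\quad\text{at all }u\in X\text{ with }\|u\|=r\text{ and }|k(u)-\kappa(r)|\le\delta .
\end{equation}
By \eqref{eq:bridge}, the property holds for all $r$ in a bridge $[r_-,r_+]\subset B$. Choose $\delta=\delta(t,r)$ $c$-definably, and shrink the bridge so that $\delta$ is continuous on it. Since $r_+\notin J$, we have $\|u\|<r_+$ on $A$ for small $t$.

\emph{The inner barrier.} Now fix $\rho\in R$ with $\rho>r_-$, and let $x,e,\xi,\Gamma$ be as in \eqref{eq:energy} and \eqref{eq:KLe}. Because $\eta$ is not negligible, $d(\lambda\eta/16,\Gamma)$ is negligible for only finitely many reals $\lambda$. Choose a nonzero $\lambda\in[-1,1]$ outside this finite set. At a germ with $\|x\|\le1$ and $|e-\lambda\eta/16|\le1$, inequality \eqref{eq:KLe} shows that $\|\xi\|$ is not negligible. Then \eqref{eq:energy} and transfer give
\begin{equation}\label{eq:inner}
D(e-\lambda\eta/16)\ge1\qquad\text{wherever }\|x\|\le1\text{ and }|e-\lambda\eta/16|\le1 .
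\end{equation}

\emph{Joining the barriers.} Define a continuous function $\theta$ on $(0,r_+]$ as follows. Put
\[
\theta(r):=\mu+\frac{\lambda\eta\rho^2}{8r^2}\quad\text{for }r\le\rho/2,\qquad\qquad
\theta(r):=\kappa(r)\quad\text{for }r\ge\rho .
\]
The values $\theta(\rho/2)=\mu+\lambda\eta/2$ and $\theta(\rho)$ lie in $S$. On $[\rho/2,\rho]$ interpolate between them so that $\phi(\rho,\theta(r))$ is affine in $r$. This affine function has slope at most $1/(32\rho)$ in absolute value. By Claim~\ref{cl:cross} and transfer, the middle piece satisfies
\begin{equation}\label{eq:middle}
D\big(k-\theta(\|\cdot\|)\big)\ge1\qquad\text{wherever }\rho/2\le\|u\|\le\rho\text{ and }|k-\theta|\le\zeta .
\end{equation}

Finally put
\[
\Theta(u):=\tfrac12\|x\|^2\big(k(u)-\theta(\|u\|)\big).
\]
For $\|u\|\le\rho/2$ this equals $e-\lambda\eta/16$, which also defines it at $u=0$. Thus $\Theta$ is glued continuously from three $C^1$ functions. Along an orbit in $A$ it is locally Lipschitz, and at almost every time its derivative is that of a piece in force at that time. Since $Dx$ is locally bounded, \eqref{eq:outer}, \eqref{eq:inner} and \eqref{eq:middle} show that this derivative is positive near every zero of $\Theta$. So Lemma~\ref{lem:sep}(i) applies.

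Along $c$ we have $\Theta=-\lambda\eta/16$. Taking $\lambda<0$, we conclude that $k(u)\ge\kappa(\|u\|)$ at all points of $A$ with $\|u\|\ge\rho$ and $t$ small. Taking $\lambda>0$, we conclude that $k(u)<\kappa(\|u\|)$ at the same points. Such points exist because $\rho\in J$. This contradiction proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orbit}}
Property (a) follows from Lemma~\ref{lem:minimal}. Property (b) holds for small $T$, because $c$ is a nonzero germ tending to zero. For (c), consider the germ
\[
\nu(t):=\limsup_{K\ni(\tau,z)\to(t,c(t))}\frac{\|c'(t)\|^2(\tau-t)-\ip{c'(t)}{z-c(t)}}{|\tau-t|+\|z-c(t)\|}.
\]
We must show $\nu\le0$. Suppose $\nu>0$. We will find orbits that branch off from $c$ too quickly for Proposition~\ref{prop:thin}.

For $u\ne0$ put $\alpha(u):=\ip{g}{\hat u}$ and $\beta(u):=\|\Pi(g-\alpha(u)\hat u)\|$. We have
\[
z-c(\tau)=z-c(t)-(\tau-t)c'(t)+o(|\tau-t|).
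\]
So for each small $t$, a sequence realizing $\nu(t)$ yields points
\begin{equation}\label{eq:seq}
(\tau_j,u_j)\to(t,0),\qquad u_j\in X_{\tau_j}\setminus\{0\},\qquad
\liminf_j\alpha(\tau_j,u_j)\ge\frac{\nu(t)}{1+\|g(t)\|}.
\end{equation}

We need two facts at a fixed time $t$. First, $\Pi\hat u-\hat u\to0$ as $u\to0$ in $X_t$. This follows from curve selection, since the tangent and secant directions of a definable curve ending at $0$ have the same limit. Second, apply Lemma~\ref{lem:KL} to $\alpha$, as a function of $\hat u$, on $X_t\cap\{\|u\|=r\}$, with $r$ as a parameter and $\epsilon=1$. It gives $\beta(u)\ge d(\alpha(u),\Sigma(r))$ for a definable family of finite sets $\Sigma(r)$. These sets have only finitely many limit points as $r\downarrow0$.

Choosing an interval that avoids these limit points, we obtain germs $b>0$ and
\[
0<\sigma<\sigma_1<\min\Big\{1,\frac{\nu}{1+\|g\|}\Big\}
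\]
such that $\beta(u)\ge b$ for all sufficiently small $u\in X$ with $\sigma\le\alpha(u)\le\sigma_1$.

Let $y$ be a nonzero germ in $X$. Write $o_\HH(1)$ for a quantity that is smaller in norm than any prescribed positive germ, once $\|y\|$ is below a suitable positive germ. The first fact gives $\Pi\hat y-\hat y=o_\HH(1)$, and Lemma~\ref{lem:neg}(v) gives $y'=o_\HH(1)$. Note that $\nabla\alpha(y)=(g-\alpha\hat y)/\|y\|$ is orthogonal to $\hat y$. If $\sigma\le\alpha(y)\le\sigma_1$, then $|(\alpha(y)-\sigma)'|\le1/t$, and \eqref{eq:key} gives
\begin{align*}
\|y\|\,D(\alpha-\sigma)&=\ip{\Pi(g-\alpha\hat y)}{g}+o_\HH(1)\\
&=\beta^2+\alpha\ip{g-\alpha\hat y}{\Pi\hat y-\hat y}+o_\HH(1)=\beta^2+o_\HH(1).
\end{align*}
If $\alpha(y)\ge\sigma$, then $\|\Pi g\|\ge\ip{g}{\Pi\hat y}\ge\sigma+o_\HH(1)$, and at $y$ we have
\[
D\ip{g}{u}=\ip{g'}{y}+\ip{g}{V(y)}=\|\Pi g\|^2+o_\HH(1).
\]
By transfer there is a germ $\rho>0$ such that, for small $t$ and $0<\|u\|\le\rho$,
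\begin{equation}\label{eq:escape}
D(\alpha-\sigma)>0\ \text{ if }\sigma\le\alpha\le\sigma_1,\qquad\qquad
D\ip{g}{u}\ge\sigma^2/2\ \text{ if }\alpha\ge\sigma .
\end{equation}
By Lemma~\ref{lem:neg}(v), we may decrease $\rho$ so that $\|g\|\rho\to0$ and $(\|g\|\rho)'\le\sigma^2/4$. Fix $t_0$ so that all these statements hold on $(0,t_0]$, and so that $\|u\|<\rho$ on $A\cap\{t\le t_0\}$. The last requirement can be met by Proposition~\ref{prop:thin}.

Take $t\in(0,t_0)$ and start orbits at the points \eqref{eq:seq}. By Lemma~\ref{lem:compact}, a subsequence converges uniformly to an orbit starting on $c$, which lies in $A$. So for large $j$ in this subsequence, the $j$th orbit satisfies $\|u\|<\rho$ on $[\tau_j,t_0]$. It starts with $\alpha>\sigma_1$. By \eqref{eq:escape}, it can reach neither $\alpha=\sigma$ nor $u=0$, and along it $\ip{g}{u}$ grows at rate at least $\sigma^2/2$. Therefore
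\[
\frac12\int_{\tau_j}^{t_0}\sigma^2\le\|g(t_0)\|\rho(t_0)\le\frac14\int_0^{t_0}\sigma^2 .
\]
Letting $j\to\infty$ and then $t\downarrow0$ gives a contradiction. This proves (c). \qed

\section{Existence of steepest descent curves}\label{sec:main}

\subsection{Main results}
We now let the moving set be a sublevel set.

\begin{theorem}[Existence of steepest descent curves]\label{thm:main}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lsc and definable in an o-minimal structure. Let $\bar x$ be a point of its domain that is not a local minimizer. Then there are $L>0$ and a unit-speed $C^1$ curve $\gamma\colon[0,L]\to\R^n$, with $\gamma(0)=\bar x$, having the following properties.
\begin{description}
\item[Decrease in value:] $f\circ\gamma$ is continuous and strictly decreasing.
\item[Steepest descent:] $(f\circ\gamma)'(s)=-|\nabla f|(\gamma(s))$ for every $s\in[0,L]$. At $s=0$ both sides may equal $-\infty$.
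\item[Regularity:] $|\nabla f|\circ\gamma\colon[0,L]\to[0,\infty]$ is continuous. On $(0,L]$ it is finite and positive, and
\[
-|\nabla f|(\gamma(s))\,\gamma'(s)\in\hat\partial f(\gamma(s)).
\]
\end{description}
\end{theorem}

\begin{proof}
We may assume $\bar x=0$ and $f(0)=0$. The set $K:=\{(t,z):f(z)\le-t\}$ is closed and definable. The distance $\Delta(t)=d(0,K_t)$ is positive for $t>0$, and it tends to zero because $0$ is not a local minimizer. Let $c$ be the curve given by Theorem~\ref{thm:orbit}.

The normal vector in (c) has positive first coordinate. So $(\tau,c(t))\notin K$ for $\tau$ slightly larger than $t$, and hence $f(c(t))=-t$. The isometry $(t,z)\mapsto(z,-t)$ carries $K$ onto the epigraph of $f$. Thus (c) says that
\[
-c'(t)/\|c'(t)\|^2\in\hat\partial f(c(t)).
\]
It follows that $|\nabla f|(c(t))\le1/\|c'(t)\|$. Equality holds, since $f$ decreases at this rate along $c$ itself.

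Let $\gamma$ be the parametrization of $c$ by the arclength $s(t)=\int_0^t\|c'\|$, with $\gamma(0)=0$. By (b), it is $C^1$ up to $s=0$. All the assertions for $s>0$ follow, as does continuity of $f\circ\gamma$.

It remains to treat $s=0$. If $z\to0$ and $f(z)=-t<0$, then $t\to0$ by lower semicontinuity, and $-f(z)/\|z\|\le t/\Delta(t)$. Conversely, a point $z\in K_t$ nearest to $0$ satisfies $-f(z)/\|z\|\ge t/\Delta(t)$. Hence $|\nabla f|(0)=\lim_{t\downarrow0}t/\Delta(t)$, the limit existing by definability. Since $\gamma$ is $C^1$ with unit speed, $s(t)/\|c(t)\|\to1$. Together with (a), this gives
\[
(f\circ\gamma)'(0)=-\lim_{t\downarrow0}\frac t{s(t)}=-|\nabla f|(0).
\]
Finally, (b) shows that $(f\circ\gamma)'(s)$ has a limit as $s\downarrow0$. By the mean value theorem that limit is $(f\circ\gamma)'(0)$.
\end{proof}

In \cite[Section 4.2]{DIL}, descent curves solve the limiting subgradient system when $f$ is semi-algebraic and locally Lipschitz on its domain. We can now use the smaller Fr\'echet subdifferential, and dispense with Lipschitz continuity.

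\begin{corollary}[Fr\'echet subgradient systems]\label{cor:flow}
Let $f$ be lsc and definable, and let $\bar x$ be any point of its domain. Then there are $T>0$ and an absolutely continuous curve $x\colon[0,T]\to\R^n$, with $x(0)=\bar x$, that is $C^1$ on $(0,T]$ and satisfies, for every $\tau\in(0,T]$,
\[
\dot x(\tau)\in-\hat\partial f(x(\tau)),\qquad
\|\dot x(\tau)\|=|\nabla f|(x(\tau)),\qquad
f(\bar x)-f(x(\tau))=\int_0^\tau\|\dot x\|^2 .
\]
\end{corollary}

\begin{proof}
If $|\nabla f|(\bar x)=0$, then $0\in\hat\partial f(\bar x)$ and the constant curve works. Otherwise the slope has a positive lower bound along the curve of Theorem~\ref{thm:main}. Reparametrize that curve by $\tau(s):=\int_0^s(|\nabla f|\circ\gamma)^{-1}$.
\end{proof}

\begin{corollary}[Descent to a local minimizer]
Let $f$ be lsc and definable, and let $\bar x$ be a point of its domain. Then some steepest descent curve starting at $\bar x$ either is unbounded, or has finite length and ends at a local minimizer of $f$.
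\end{corollary}

\begin{proof}
By Zorn's lemma there is a curve $\gamma$ that is maximal under extension among the steepest descent curves from $\bar x$ along which $f$ strictly decreases. Here we allow length zero. Suppose that $\gamma$ lies in a ball. Apply Lemma~\ref{lem:KL} with $h=f$ and $G=|\nabla f|$ to the points of the ball where both are finite. The bounded decreasing function $\psi\circ f\circ\gamma$ has derivative at most $-1$ almost everywhere, so $\gamma$ has finite length. By lower semicontinuity and maximality, $\gamma$ includes its endpoint. If that point were not a local minimizer, Theorem~\ref{thm:main} would extend $\gamma$.
\end{proof}

\subsection{Two counterexamples}
The scheme of \cite{DIL} fixes a small $\eta>0$ and a step $h=\eta/N$. It starts at $x_0=\bar x$, takes $x_{j+1}$ to be a point of $\{f\le f(\bar x)-(j+1)h\}$ nearest to $x_j$, and passes to a limit of the resulting polygons as $N\to\infty$. The first example disproves the conjecture in \cite[Remark 3.8]{DIL}, however small $\eta$ is taken.

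\begin{example}[The projection scheme can fail]
On $\R^2$ define
\[
Q(a,b):=\tfrac12a^2+b^2,\qquad f(a,b):=\min\big\{Q(a,b),\ Q(a,b)-(1-a)^2(a^2-b)\big\},
\]
and let $\bar x=(1,1)$. We show that for every small $\eta$ the scheme converges to an arc of the parabola $b=a^2$, and that this arc is not a steepest descent curve. Below, $C$ denotes various positive absolute constants.

Let $z_j=(a_j,b_j)$ be the iterates of the scheme for $Q$, with $\eta\le1/4$. Then $z_j-z_{j+1}=\lambda_j\nabla Q(z_{j+1})$ for some $\lambda_j>0$. That is,
\[
a_{j+1}=\frac{a_j}{1+\lambda_j},\qquad b_{j+1}=\frac{b_j}{1+2\lambda_j},\qquad
\frac{b_{j+1}}{a_{j+1}^2}=\frac{b_j}{a_j^2}\Big(1+\frac{\lambda_j^2}{1+2\lambda_j}\Big).
\]
All coordinates lie in $[1/2,1]$, and $Q(z_j)-Q(z_{j+1})=h$ gives $h/10\le\lambda_j\le h$. So the gaps $d_j:=b_j-a_j^2$ satisfy
\begin{equation}\label{eq:gap}
jh^2/C\le d_j\le Cjh^2 .
\end{equation}

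We claim that $z_{j+1}$ is also the unique point of $\{f\le Q(z_{j+1})\}$ nearest to $z_j$. It belongs to this set because $f\le Q$. Suppose that another point $y=(a,b)$ of the set is at least as close, and put $\delta:=\|y-z_{j+1}\|>0$. Expanding $\|y-z_j\|^2\le\|z_{j+1}-z_j\|^2$ and using convexity, we get
\[
Q(y)-Q(z_{j+1})\ge\ip{\nabla Q(z_{j+1})}{y-z_{j+1}}\ge\frac{\delta^2}{2\lambda_j}\ge\frac{\delta^2}{2h}.
\]
With $\omega:=(1-a)^2$, it follows that $\delta^2/(2h)\le\omega(a^2-b)\le\omega(C\delta-d_{j+1})$. Hence $\omega>0$ and
\[
d_{j+1}\le C\delta-\frac{\delta^2}{2h\omega}\le Ch\omega .
\]
Each step has length at most $Ch$, so $\omega\le C(j+1)^2h^2$. Thus $d_{j+1}\le C\eta(j+1)h^2$, which contradicts \eqref{eq:gap} for small $\eta$. The claim follows.

The schemes for $f$ and $Q$ therefore coincide. By \eqref{eq:gap}, their limit is the arc of $b=a^2$ that starts at $\bar x$ and along which $Q$ falls by $\eta$. On this arc $f=Q$, so $f$ decreases at rate at most $\|\nabla Q\|$. But $\nabla Q=(a,2b)$ is orthogonal there to $\nabla(a^2-b)=(2a,-1)$. Hence
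\[
|\nabla f|^2=\|\nabla Q\|^2+(1-a)^4(4a^2+1)>\|\nabla Q\|^2
\]
at every point of the arc other than $\bar x$.
\end{example}

The second example shows that Corollary~\ref{cor:flow} fails for proximal subgradients, that is, when the error term in the definition of $\hat\partial f$ is required to be $O(\|y-x\|^2)$.

\begin{example}[Proximal subgradients do not suffice]
The function $f(a,b):=-a+b^2\log|b|$, extended by continuity to $b=0$, is $C^1$ and definable in the real exponential field. A solution of its proximal subgradient system would be a gradient trajectory. By Osgood's criterion, the only solution of $\dot b=-2b\log|b|-b$ with $b(0)=0$ is zero. So a trajectory from the origin stays on the line $b=0$. On that line $f$ has no proximal subgradients, because $\log|b|\to-\infty$ as $b\to0$.
\end{example}

\end{document}
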